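\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,enumitem,natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ocd}{\texttt{ocd}}
\newcommand{\Tdiag}{T^{\mathrm{diag}}}
\newcommand{\Td}{T^{\mathrm{off,d}}}
\newcommand{\Ts}{T^{\mathrm{off,s}}}

\title{A short proof of the guarantees for high-dimensional, multiscale online changepoint detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the patience and response delay guarantees of Chen, Wang and Samworth for detecting a change in the mean of a $p$-variate Gaussian stream. Their worst-case delay bounds all follow from Page's statistic in a single coordinate. Their average-case bound follows from one inequality for the distance between the changepoint and the time at which that statistic was last reset. The argument uses no limit theorems and has explicit constants. It also removes a small-signal assumption and a factor depending on the sparsity, and it applies to the \ocd{} algorithm itself as well as to the modification for which the guarantees were first proved.
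\end{abstract}

\section{Introduction}
\label{Sec:Intro}

When many data streams are monitored together, a change that is faint in each of them may still be detected quickly by pooling the evidence. For a single stream, the theory of sequential detection goes back to \citet{Page1954} and \citet{Lorden1971}; methods for several streams include those of \citet{Mei2010}, \citet{XieSiegmund2013} and \citet{Chan2017}. The \ocd{} algorithm of \citet{CWS2022} adapts to the unknown sparsity of a change in mean, at a cost per observation that does not grow with time. Its statistical guarantees are the subject of this paper.

Under $\PP_{z,\theta}$, where $z\in\mathbb{N}_0$ and $\theta\in\mathbb{R}^p$, let $X_1,X_2,\ldots$ be independent with
\[
X_i\sim\mathcal{N}_p\bigl(\theta\mathbbm{1}_{\{i>z\}},I_p\bigr).
\]
We write $\PP_0$ for the null case $\theta=0$. Under the alternative, $\vartheta:=\|\theta\|_2$ is at least a known number $\beta>0$. A stopping time $N$ is judged by its \emph{patience} $\EE_0(N)$, and by its \emph{worst-case} and \emph{average-case response delays}
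\begin{align*}
\bar{\EE}^{\mathrm{wc}}_\theta(N)&:=\sup_{z\in\mathbb{N}_0}\operatorname*{ess\,sup}\EE_{z,\theta}\{(N-z)\vee0\mid X_1,\ldots,X_z\},\\
\bar{\EE}_\theta(N)&:=\sup_{z\in\mathbb{N}_0}\EE_{z,\theta}\{(N-z)\vee0\}\leq\bar{\EE}^{\mathrm{wc}}_\theta(N).
\end{align*}

The main result of \citet[Theorems~5 and~6]{CWS2022}\footnote{Numbered results from that paper refer to its arXiv version.} concerns a variant \ocd$'$, designed to keep pre-change data out of the test statistics. It says that the patience is at least a prescribed level $\gamma$ and that, for a change of effective sparsity $s$, the worst-case and average-case delays are at most of order $s/\beta^2$ and $(s\wedge\sqrt{p})/\beta^2$ respectively, up to logarithmic factors. The second bound requires $\beta$ to lie below an unspecified level $\beta_0(s)$. The proof takes three propositions and ten lemmas. Its hardest part bounds the expectation of an empirical quantile of the window lengths in use at time $z$, by means of Donsker's theorem, the arcsine law, a comparison of conditioned order statistics and the Airy function asymptotics of \citet{Groeneboom1989}.

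Our contribution is a proof that needs none of these tools. It rests on two observations. The first is that the one-coordinate argument which \citet{CWS2022} use when $s=1$ works for every $s$. This gives all of their delay bounds but one, so that no power analysis of the sparse statistic is required. The second is that, for the remaining bound, the state of the algorithm at time $z$ need not be examined. It is enough that at time $z+r$ some coordinate has a window of length comparable to $r$. At scale $b$, each signal coordinate fails to provide one with probability at most $e^{-b^2r/16}$ (Proposition~\ref{Prop:Reset}), and these failures are independent. The resulting bounds are stronger than the original ones, hold for every $\beta>0$, and cover \ocd{} as well as \ocd$'$.

Several ideas come from earlier work. We keep from \citet{CWS2022} the choice of coordinates and scale, the device of conditioning on one coordinate to obtain a chi-squared statistic from the others, and the union bounds over coordinates. The last reset time of Page's statistic was studied as a changepoint estimator by \citet{Hinkley1971}. Tail bounds for it also underlie the confidence intervals of \citet{CWS2024}, the closest later work, which gives a high-probability delay bound of order $s/\beta^2$, up to logarithmic factors, for \ocd$'$ with dependent coordinates. The use of time inversion to study late crossings of a line by Brownian motion is classical. Delay bounds for other detectors, whose storage grows slowly with time, are given by \citet{Moen2025} and \citet{PRFRR2025}. We know of no previous proof of the average-case bound other than the original one.

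Section~\ref{Sec:Method} recalls the algorithms and Section~\ref{Sec:Theory} states the guarantees. These are proved in Section~\ref{Sec:Proofs}, with two elementary lemmas deferred to Section~\ref{Sec:Auxiliary}. No result of \citet{CWS2022,CWS2024} is assumed.

\subsection{Notation}

Let $\mathbb{N}_0:=\mathbb{N}\cup\{0\}$, $[p]:=\{1,\ldots,p\}$ and $L:=\log_2(2p)$. The symbols $\vee$ and $\wedge$ stand for maximum and minimum. A vector $v$ has $j$th entry $v^j$, and $v^{-j}$ is what remains when that entry is deleted. Empty sums equal zero.

\section{The online changepoint procedures}
\label{Sec:Method}

\subsection{The \ocd{} algorithm}

The algorithm uses the sets of signed scales
\[
\mathcal{B}:=\biggl\{\pm\frac{\beta}{\sqrt{2^\ell L}}:\ell=0,\ldots,\lfloor\log_2p\rfloor\biggr\},\qquad
\mathcal{B}_0:=\biggl\{\pm\frac{\beta}{\sqrt{2^{\lfloor\log_2p\rfloor+1}L}}\biggr\}.
\]
Fix $j\in[p]$ and $b\in\mathcal{B}\cup\mathcal{B}_0$, and let
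\[
V_m=V_{m,b}^j:=\sum_{i=1}^mb(X_i^j-b/2).
\]
For this pair, \ocd{} stores the number and the sum of the observations received since the last \emph{reset}. Time $0$ counts as a reset. If the previous reset was at time $m$, then there is another at time $n$ exactly when $V_n-V_m\leq0$. Write $n-t_{n,b}^j$ for the last reset time in $\{0,\ldots,n\}$; we call $t_{n,b}^j$ the \emph{tail length}. By induction on $n$, the last reset time minimises $V_m$ over $0\leq m\leq n$. Hence Page's statistic satisfies
\begin{equation}
\label{Eq:Page}
R_{n,b}^j:=V_n-V_{n-t_{n,b}^j}=\max_{0\leq m\leq n}(V_n-V_m).
\end{equation}

The other coordinates are summed over a window of length $\tau=\tau_{n,b}^j$, which in \ocd{} is just $t_{n,b}^j$. For $a\geq0$, put
\[
Y_{n,b}^{j',j}:=\frac{1}{\sqrt{\tau\vee1}}\sum_{i=n-\tau+1}^nX_i^{j'},\qquad
Q_{n,b}^j(a):=\sum_{j'\in[p]\setminus\{j\}}\bigl(Y_{n,b}^{j',j}\bigr)^2\mathbbm{1}_{\{|Y_{n,b}^{j',j}|\geq a\}}.
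\]
The diagonal, dense and sparse statistics are
\begin{gather*}
S_n^{\mathrm{diag}}:=\max_{j\in[p],\,b\in\mathcal{B}\cup\mathcal{B}_0}R_{n,b}^j,\qquad
S_n^{\mathrm{off,d}}:=\max_{j\in[p],\,b\in\mathcal{B}}Q_{n,b}^j(0),\\
S_n^{\mathrm{off,s}}:=\max_{j\in[p],\,b\in\mathcal{B}}Q_{n,b}^j\bigl(\sqrt{8\log(p-1)}\bigr),
\end{gather*}
the last two being zero if $p=1$. We regard them as defined for all $n$, whether or not a change has been declared. Let $N^{\mathrm{diag}}$, $N^{\mathrm{off,d}}$ and $N^{\mathrm{off,s}}$ be the first times at which they reach thresholds $\Tdiag$, $\Td$ and $\Ts$ respectively.

\subsection{The variant \ocd$'$}

The variant differs only in its window. For each $(j,b)$ it keeps an active sum, from which $Q_{n,b}^j$ is computed, and a reserve sum. Each observation is added to both, and a reset empties both. Whenever the tail length reaches one of $1,2,4,\ldots$, the reserve replaces the active sum and is then emptied. Thus, writing $t=t_{n,b}^j$, the window has length $\tau=t$ if $t\leq1$, and $\tau=t-2^{\ell-1}$ if $2^\ell\leq t<2^{\ell+1}$ with $\ell\geq1$.

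All we need to know about the window is the following, which holds for both algorithms:
\begin{equation}
\label{Eq:Window}
\tau_{n,b}^j\text{ is a function of }X_1^j,\ldots,X_n^j,\quad\text{and}\quad t_{n,b}^j/2\leq\tau_{n,b}^j\leq t_{n,b}^j.
\end{equation}

\section{Theoretical analysis}
\label{Sec:Theory}

Following \citet{CWS2022}, the \emph{effective sparsity} of $\theta\neq0$ is the least $s\in\{1,2,4,\ldots,2^{\lfloor\log_2p\rfloor}\}$ for which
\begin{equation}
\label{Eq:Support}
\mathcal{S}:=\bigl\{j\in[p]:|\theta^j|\geq\vartheta/\sqrt{sL}\bigr\}\quad\text{satisfies}\quad|\mathcal{S}|\geq s.
\end{equation}
Such an $s$ exists by Lemma~\ref{Lemma:Sparsity}.

Each algorithm has a \emph{dense} version $N=N^{\mathrm{diag}}\wedge N^{\mathrm{off,d}}$, a \emph{sparse} version $N=N^{\mathrm{diag}}\wedge N^{\mathrm{off,s}}$ and an \emph{adaptive} version $N=N^{\mathrm{diag}}\wedge N^{\mathrm{off,d}}\wedge N^{\mathrm{off,s}}$. Let $k\in\{2,3\}$ be the number of statistics in use. Given $\gamma\geq1$, set $x:=\log(8kp\gamma L)$ and
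\begin{equation}
\label{Eq:Thresholds}
\begin{gathered}
\Tdiag:=\log\{8kp\gamma\log_2(4p)\},\\
\Td:=p-1+2\sqrt{(p-1)x}+2x,\qquad\Ts:=8x.
\end{gathered}
\end{equation}
For all three versions, these are exactly the thresholds of \citet{CWS2022}. Note that $x\geq2\vee\log p$.

\subsection{Patience and response delay}
\label{SubSec:Main}

In all of our results, $N$ is the output of either \ocd{} or \ocd$'$, run with the thresholds~\eqref{Eq:Thresholds}.

\begin{thm}
\label{Thm:Patience}
For each of the three versions, $\PP_0(N\leq m)\leq m/(4\gamma)$ for all $m\in\mathbb{N}$, and $\EE_0(N)\geq2\gamma$.
\end{thm}

\begin{thm}
\label{Thm:Delay}
Let $\theta$ have norm $\vartheta\geq\beta>0$ and effective sparsity $s$.
\begin{enumerate}[label=(\alph*)]
\item For each of the three versions,
\[
\bar{\EE}^{\mathrm{wc}}_\theta(N)\leq1+\frac{(4\Tdiag+8)sL}{\beta\vartheta}.
\]
\item For the dense and adaptive versions, if $s\geq2$, then
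\[
\bar{\EE}_\theta(N)\leq1+\frac{32L}{\beta^2}+\frac{88(\sqrt{px}+x)}{\vartheta^2}.
\]
\end{enumerate}
\end{thm}

\subsection{Dense, sparse and adaptive cases}
\label{SubSec:Cases}

Theorem~\ref{Thm:Patience} contains Theorems~1, 3 and~5 of \citet{CWS2022}, which assert that $\EE_0(N)\geq\gamma$. We now put the delay bounds into their original form.

\begin{cor}
\label{Cor:Original}
There is a universal constant $C>0$ such that the following hold in the setting of Theorem~\ref{Thm:Delay}.
\begin{enumerate}[label=(\alph*)]
\item For each of the three versions,
\[
\bar{\EE}^{\mathrm{wc}}_\theta(N)\leq C\biggl\{\frac{s\log(ep\gamma)\log(ep)}{\beta\vartheta}\vee1\biggr\}\leq C\biggl\{\frac{s\log(ep\gamma)\log(ep)}{\beta^2}\vee1\biggr\}.
\]
If $\beta\leq1/2$, then the maximum with $1$ may be omitted from the last expression.
\item For the dense and adaptive versions, if $s\geq2$ and $\beta\leq1/2$, then
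\begin{multline*}
\bar{\EE}_\theta(N)\leq C\biggl\{\biggl(\frac{\sqrt{p}\log(ep\gamma)}{\vartheta^2}\vee\frac{\sqrt{s}\log(ep/\beta)\log(ep)}{\beta^2}\biggr)\\
\wedge\frac{s\log(ep\gamma)\log(ep)}{\beta^2}\biggr\}.
\end{multline*}
\end{enumerate}
\end{cor}

For \ocd$'$, this gives every assertion of Theorems~2 (dense), 4 (sparse) and~6 (adaptive) of \citet{CWS2022}, with $\beta_0(s)=1/2$ for all $s$. Part~(a) covers their worst-case bounds and their bounds for $s=1$, and part~(b) covers the rest. Theorem~\ref{Thm:Delay}(b) shows further that the factor $\sqrt{s}\log(ep/\beta)$ can be deleted.

The sparse statistic is not used in our proofs of the delay bounds. This does not make it redundant in practice: in the simulations of \citet{CWS2022}, it is often the first to react when the sparsity is moderate.

\section{Proofs of main results}
\label{Sec:Proofs}

\subsection{Proofs from Section~\ref{SubSec:Main}}

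\begin{proof}[Proof of Theorem~\ref{Thm:Patience}]
Fix $n$, $j$ and $b$. Under $\PP_0$, the sequence $(e^{V_n-V_{n-h}})_{h=0}^n$ consists of partial products of independent positive variables with mean one, so it is a martingale. By~\eqref{Eq:Page} and Doob's maximal inequality, $\PP_0(R_{n,b}^j\geq\Tdiag)\leq e^{-\Tdiag}$.

Next, condition on the $j$th coordinate of the data. By~\eqref{Eq:Window}, the variables $(Y_{n,b}^{j',j})_{j'\neq j}$ are then either all zero or independent $\mathcal{N}(0,1)$. By Lemma~\ref{Lemma:Tails}(a) and~(b), the dense and sparse forms of $Q_{n,b}^j$ therefore each reach their thresholds with probability at most $e^{-x}$.

Since $|\mathcal{B}|\leq2L$ and $|\mathcal{B}\cup\mathcal{B}_0|\leq2\log_2(4p)$, a union bound over $(j,b)$ shows that each of the $k$ statistics reaches its threshold at time $n$ with probability at most $1/(4k\gamma)$. Summing over the statistics and over $n\leq m$ gives the first claim. Hence $\EE_0(N)\geq\int_0^{4\gamma}\{1-u/(4\gamma)\}\,du=2\gamma$.
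\end{proof}

The key to Theorem~\ref{Thm:Delay}(b) is the next proposition. It uses two textbook facts about a standard Brownian motion $W$ \citep[Theorems~1.9 and~2.21]{MortersPeres2010}: the process $(vW_{1/v})_{v>0}$, started from zero, is again a standard Brownian motion, and $\sup_{0\leq v\leq c}W_v$ has the same law as $|W_c|$. Together they give, for $y>0$ and $Z\sim\mathcal{N}(0,1)$,
\begin{equation}
\label{Eq:Inversion}
\sup_{u\geq y}\frac{W_u}{u}=\sup_{0<v\leq1/y}vW_{1/v}\stackrel{\mathrm{d}}{=}\frac{|Z|}{\sqrt{y}}.
\end{equation}

\begin{prop}
\label{Prop:Reset}
If $j\in[p]$ and $b\in\mathcal{B}$ satisfy $\theta^j/b\geq1$, then for all $z\in\mathbb{N}_0$, $r\in\mathbb{N}$ and $y>0$,
\[
\PP_{z,\theta}\bigl(|t_{z+r,b}^j-r|\geq y\bigr)\leq e^{-b^2y/8}.
\]
\end{prop}

\begin{proof}
Changing the signs of both $b$ and the $j$th coordinate leaves $V$ unaltered, so we may take $b>0$. We may also generate that coordinate from independent standard Brownian motions $W$ and $W'$, in such a way that $W_h=\sum_{i=z-h+1}^zX_i^j$ for $h\in\{0,\ldots,z\}$ and $W'_h=\sum_{i=z+1}^{z+h}(\theta^j-X_i^j)$ for $h\in\mathbb{N}_0$. For these respective ranges of $h$, and since $\theta^j\geq b$,
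\[
V_z-V_{z-h}=b(W_h-bh/2)\quad\text{and}\quad V_z-V_{z+h}\leq b(W'_h-bh/2).
\]
The last reset time $m:=z+r-t_{z+r,b}^j$ minimises $V$ over $\{0,\ldots,z+r\}$, so $V_z-V_m\geq0$. Thus, if $|m-z|\geq y$, then at least one of $M:=\sup_{u\geq y}W_u/u$ and $M':=\sup_{u\geq y}W'_u/u$ is $b/2$ or more. By~\eqref{Eq:Inversion} and independence, $y\{M^2+(M')^2\}\sim\chi_2^2$. Therefore
\[
\PP_{z,\theta}(|m-z|\geq y)\leq\PP(\chi_2^2\geq b^2y/4)=e^{-b^2y/8}.\qedhere
\]
\end{proof}

It matters that there is no constant in front of the exponential. Adding two one-sided bounds would give $2e^{-b^2y/8}$. We are about to raise the bound to the power $s/2$, and that factor of $2$ would then cost a factor of order $s$ in the term $32L/\beta^2$.

\begin{proof}[Proof of Theorem~\ref{Thm:Delay}]
Fix $z$. For $j\in\mathcal{S}$, let $b_j:=\mathrm{sgn}(\theta^j)\beta/\sqrt{sL}$, so that $b_j\in\mathcal{B}$ and $\theta^j/b_j\geq1$. In both parts we bound the probability that $N>z+r$ for $r\in\mathbb{N}$, and then use
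\begin{equation}
\label{Eq:Sum}
(N-z)\vee0\leq1+\sum_{r=1}^\infty\mathbbm{1}_{\{N>z+r\}}\quad\text{and}\quad\sum_{r=1}^\infty\bigl(1\wedge e^{A-cr}\bigr)\leq\frac{A+1}{c}.
\end{equation}
The second inequality holds for $A\geq0$ and $c>0$, by comparison with the integral over $(0,\infty)$.

(a) Take any $j\in\mathcal{S}$, and write $b:=b_j$ and $\mu:=|\theta^j|\geq|b|$. The variable $U:=(V_{z+r}-V_z)/|b|$ is independent of $X_1,\ldots,X_z$, and is normal with variance $r$ and mean at least $r\mu/2$. By~\eqref{Eq:Page}, if $N>z+r$, then $U<\Tdiag/|b|$. Markov's inequality applied to $e^{-\mu U/2}$ gives
\[
\PP_{z,\theta}(N>z+r\mid X_1,\ldots,X_z)\leq\exp\biggl(\frac{\mu\Tdiag}{2|b|}-\frac{\mu^2r}{8}\biggr).
\]
By~\eqref{Eq:Sum}, the conditional expected delay is at most $1+4\Tdiag/(|b|\mu)+8/\mu^2$. The claim follows because $\mu^2\geq|b|\mu\geq\beta\vartheta/(sL)$.

(b) At most one coordinate has $(\theta^j)^2>\vartheta^2/2$, so the set $\mathcal{J}:=\{j\in\mathcal{S}:\|\theta^{-j}\|_2^2\geq\vartheta^2/2\}$ has at least $s-1\geq s/2$ elements. The events
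\[
\Omega_j:=\bigl\{r/2<t_{z+r,b_j}^j<3r/2\bigr\},\qquad j\in\mathcal{J},
\]
depend on different coordinates and are therefore independent. By Proposition~\ref{Prop:Reset} with $y=r/2$,
\begin{equation}
\label{Eq:NoWindow}
\PP_{z,\theta}\biggl(\bigcap_{j\in\mathcal{J}}\Omega_j^c\biggr)\leq\exp\biggl(-\frac{s}{2}\cdot\frac{\beta^2r}{16sL}\biggr)=\exp\biggl(-\frac{\beta^2r}{32L}\biggr).
\end{equation}

Now fix $j\in\mathcal{J}$ and condition on the $j$th coordinate of the data alone. This determines both $\Omega_j$ and $\tau:=\tau_{z+r,b_j}^j$. On $\Omega_j$ we have $r/4<\tau<3r/2$, by~\eqref{Eq:Window}. The window holds $\tau\wedge r$ post-change observations, so $(Y_{z+r,b_j}^{j',j})_{j'\neq j}$ has conditional distribution $\mathcal{N}_{p-1}(\nu,I_{p-1})$, where
\[
\nu=\frac{\tau\wedge r}{\sqrt{\tau}}\,\theta^{-j}\quad\text{and}\quad\|\nu\|_2^2=\Bigl(\tau\wedge\frac{r^2}{\tau}\Bigr)\|\theta^{-j}\|_2^2\geq\frac{\vartheta^2r}{8}.
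\]
If $N>z+r$, then $Q_{z+r,b_j}^j(0)<\Td$. Writing $D:=\sqrt{(p-1)x}+x$, we deduce from Lemma~\ref{Lemma:Tails}(c) that
\begin{equation}
\label{Eq:Miss}
\PP_{z,\theta}\bigl(\Omega_j\cap\{N>z+r\}\bigr)\leq\exp\biggl(\frac{5x}{4}-\frac{x\vartheta^2r}{32D}\biggr).
\end{equation}
Since $|\mathcal{J}|\leq p\leq e^x$, the bounds~\eqref{Eq:NoWindow} and~\eqref{Eq:Miss} yield
\[
\PP_{z,\theta}(N>z+r)\leq\exp\biggl(-\frac{\beta^2r}{32L}\biggr)+\biggl\{1\wedge\exp\biggl(\frac{9x}{4}-\frac{x\vartheta^2r}{32D}\biggr)\biggr\}.
\]
By~\eqref{Eq:Sum}, the expected delay is at most $1+32L/\beta^2+(72+32/x)D/\vartheta^2$, and the result follows because $x\geq2$.
\end{proof}

\subsection{Proof from Section~\ref{SubSec:Cases}}

\begin{proof}[Proof of Corollary~\ref{Cor:Original}]
We have $L\leq2\log(ep)$ and $2\leq x\leq\Tdiag\leq\log(48p^2\gamma)\leq4\log(ep\gamma)$. The two parts of Theorem~\ref{Thm:Delay} therefore give, respectively,
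\begin{align*}
\bar{\EE}^{\mathrm{wc}}_\theta(N)&\leq1+\frac{64s\log(ep\gamma)\log(ep)}{\beta\vartheta},\\
\bar{\EE}_\theta(N)&\leq1+\frac{64\log(ep)}{\beta^2}+\frac{704\sqrt{p}\log(ep\gamma)}{\vartheta^2}.
\end{align*}
It remains to recall that $\vartheta\geq\beta$ and $\bar{\EE}_\theta(N)\leq\bar{\EE}^{\mathrm{wc}}_\theta(N)$, and to note that $\log(ep)/\beta^2\geq1$ and $\sqrt{s}\log(ep/\beta)\geq1$ when $\beta\leq1/2$.
\end{proof}

\section{Auxiliary results}
\label{Sec:Auxiliary}

The first lemma only confirms that the effective sparsity is well defined. It is Lemma~17 of \citet{CWS2022}, proved here by Cauchy condensation.

\begin{lemma}
\label{Lemma:Sparsity}
For every $\theta\neq0$, some $s\in\{1,2,4,\ldots,2^{\lfloor\log_2p\rfloor}\}$ satisfies~\eqref{Eq:Support}.
\end{lemma}

\begin{proof}
Let $w_1\geq\cdots\geq w_p$ be the ordered squares of the entries of $\theta$. Grouping them into dyadic blocks gives $\vartheta^2\leq\sum_{\ell=0}^{\lfloor\log_2p\rfloor}2^\ell w_{2^\ell}$. This sum has at most $L$ terms, so $sw_s\geq\vartheta^2/L$ for some $s=2^\ell$.
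\end{proof}

The second lemma collects three Chernoff bounds. Part~(b) takes the place of Lemma~19 of \citet{CWS2022}, and part~(c) is a form of the standard lower tail bound for a non-central chi-squared variable \citep[cf.][Lemma~8.1]{Birge2001}.

\begin{lemma}
\label{Lemma:Tails}
Let $d\in\mathbb{N}$, $Y\sim\mathcal{N}_d(\nu,I_d)$, $x\geq2$ and $D:=\sqrt{dx}+x$.
\begin{enumerate}[label=(\alph*)]
\item If $\nu=0$, then $\PP(\|Y\|_2^2\geq d+2D)\leq e^{-x}$.
\item If $\nu=0$ and $a=\sqrt{8\log d}$, then $\PP\bigl(\sum_{i=1}^d(Y^i)^2\mathbbm{1}_{\{|Y^i|\geq a\}}\geq8x\bigr)\leq e^{-x}$.
\item For any $\nu$, we have $\PP(\|Y\|_2^2<d+2D)\leq\exp\{5x/4-x\|\nu\|_2^2/(4D)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the chi-squared bound $\PP(\chi_d^2\geq d+2\sqrt{dx}+2x)\leq e^{-x}$ of \citet[Lemma~1]{LaurentMassart2000}.

(b) For $Z\sim\mathcal{N}(0,1)$,
\[
\EE\exp\bigl(Z^2\mathbbm{1}_{\{|Z|\geq a\}}/4\bigr)\leq1+e^{-a^2/8}\,\EE e^{3Z^2/8}=1+2/d.
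\]
By Markov's inequality, the probability is at most $(1+2/d)^de^{-2x}\leq e^{2-2x}\leq e^{-x}$.

(c) For $u\in(0,1/2]$, the inequality $\log(1+2u)\geq2u-2u^2$ gives
\[
\EE e^{-u\|Y\|_2^2}=(1+2u)^{-d/2}\exp\biggl(-\frac{u\|\nu\|_2^2}{1+2u}\biggr)\leq\exp\biggl(-ud+u^2d-\frac{u\|\nu\|_2^2}{2}\biggr).
\]
By Markov's inequality, the probability is at most $\exp(2uD+u^2d-u\|\nu\|_2^2/2)$. Take $u=x/(2D)\leq1/2$, for which $2uD=x$ and $u^2d\leq x/4$.
\end{proof}

\end{document}
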